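\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Entropy Bounds for Resource-Constrained Communication Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A resource-constrained system can serve only $M$ of its $N$ objects, where $1\le M<N$. The best choice is the $M$ most probable objects, and the probability left over is the error probability. Lam, Geng, and Li bounded this probability in terms of entropy, from above for all $M$ and from below for $M<N/2$. Their argument first finds the distributions of maximum and minimum entropy. We prove both bounds without solving either optimization problem. For the upper bound, we clip all probabilities at the largest unselected one, apply $\ln x\le x-1$, and round one number to an integer. The proof takes a few lines, covers the refined form of the bound as well, and shows that one term of each form can be deleted.
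\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{communication} system often has more objects to serve than resources to serve them with. A proxy holds only some of the pages that may be requested, and a base station has channels for only some of its clients. How well any allocation algorithm can do depends on how much is known about the objects. It is therefore useful to estimate the performance of the best algorithm from a single measure of uncertainty, the entropy $H$.

Suppose that $M$ of $N$ objects are selected, and let $\pi$ be the least possible error probability. The case $M=1$ is classical. Fano's inequality bounds $\pi$ from below. Kovalevsky \cite{kov}, Tebbe and Dwyer \cite{td}, and Feder and Merhav \cite{fm} found tight bounds from above, and the linear bound $\pi\le H/2$ appears in Hellman and Raviv \cite{hr}. For general $M$, lower bounds come from Fano's inequality for list decoding \cite{agk}, \cite[Appendix 3.E]{rs}, which has been extended to other information measures \cite{sv}, \cite{sakai}. Pandurangan and Upfal \cite{pu} used entropy to bound the fault rate of prefetching.

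Our subject is the main theorem of Lam, Geng, and Li \cite[Theorem 3]{lgl}, which gives explicit lower and upper bounds on $\pi$ for general $M$. Most of its difficulty lies in the upper bound. The derivation in \cite{lgl} uses an exchange lemma and three structural lemmas to describe the distribution of minimum entropy. It then minimizes a piecewise concave function over its breakpoints and relaxes the resulting expressions. We know of no other published proof of this upper bound.

We estimate the entropy of the given distribution directly, after clipping its probabilities at one level. Clipping is a familiar device from the theory of smooth min-entropy \cite{rw}. The same clipped vector also arises from a dual solution in the analysis of caching by Kumar \emph{et al.} \cite{klnp}. The use of $\ln x\le x-1$ is taken from the textbook proof of Gibbs' inequality. With these tools, for $1\le M<N$, this paper: 1) proves the theorem of \cite{lgl} using only the concavity of the logarithm; 2) obtains from the same argument the refined upper bound used in the later theorems of \cite{lgl}; and 3) removes one term from each upper bound. Our proof of the lower bound is the standard one and is included for completeness.

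Section \ref{sec:model} fixes the model. Section \ref{sec:entropies} states two entropy estimates and the main theorem. Section \ref{sec:performance} discusses the best constant, the merit probability, and multiple objects. Section \ref{sec:apps} gives an application, and Section \ref{sec:conclusion} concludes. Parts A--C of the Appendix contain the entire proof of the main theorem.

\section{System Model} \label{sec:model}

We use the model of \cite{lgl}. The objects are numbered $1,\ldots,N$, and our knowledge of them is a probability distribution $P=[p(1),\ldots,p(N)]$, arranged so that
\begin{equation} \label{eq:order}
p(1)\ge p(2)\ge\cdots\ge p(N)\ge 0 .
\end{equation}
The resources suffice for $M$ objects, and the optimal strategy selects objects $1,\ldots,M$. Throughout, $1\le M<N$.\footnote{If $M=N$, then $\pi=0$. The lower bound of \cite{lgl} is then $0$, and its upper bound reduces, for $N\ge2$, to $1-H/\log N\ge 0$. This case is trivial.}

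\begin{definition}[Error and merit probabilities]
The error probability of the optimal strategy is $\pi=\sum_{i=M+1}^N p(i)$. Its merit probability is $\psi=1-\pi$.
\end{definition}

\begin{definition}[Entropy]
The entropy of the system is $H=-\sum_i p(i)\log p(i)$, where $\log$ has base 2 and $0\log 0=0$.
\end{definition}

\section{Bounds on the Optimum Entropies} \label{sec:entropies}

We first recall the bounds to be proved. We then estimate how large and how small $H$ can be.

\subsection{Preliminaries}

Put
\begin{equation*}
\pi_{min}(H)=
\begin{cases}
\dfrac{H-1-\log M}{\log(\frac NM-1)}, & M<\frac N2,\\[2mm]
0, & M\ge \frac N2,
\end{cases}
\end{equation*}
and define the positive numbers
\begin{equation*}
c_j=\frac{j}{(M+j-1)\log\frac{Nj}{N-M}},\qquad j=1,\ldots,N-M .
\end{equation*}
In this notation, \cite[Theorem 3]{lgl} asserts that $\pi\ge\pi_{min}(H)$ and
\begin{equation} \label{eq:old}
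\pi\le\max\Big\{c_{N-M}H,\ldots,c_1H,\ 1-\frac{H}{\log M}\Big\}.
\end{equation}
Theorems 4--6 of \cite{lgl} rest on the refined form
\begin{multline} \label{eq:oldrefined}
\pi\le\max\Big\{c_{N-M}H,\ldots,c_{N-M-y+1}H,\\
1-\frac{HM}{(N-y)\log M}\Big\},
\end{multline}
where
\begin{equation} \label{eq:y}
y=\Big\lceil\frac{N-M-N\pi}{1-\pi}\Big\rceil
 =N-M-\Big\lfloor\frac{M\pi}{1-\pi}\Big\rfloor .
\end{equation}
The last entries of \eqref{eq:old} and \eqref{eq:oldrefined} are defined only for $M\ge2$.

By \eqref{eq:order}, $\pi\le 1-M/N$, with equality only for the uniform distribution. Hence $1\le y\le N-M$ unless $P$ is uniform, in which case $y=0$. In that case we keep the first displayed entry of \eqref{eq:oldrefined}. The indices occurring in \eqref{eq:oldrefined} thus form the set $J$ of integers $j$ with
\begin{equation*}
\min\{N-M-y+1,\ N-M\}\le j\le N-M .
\end{equation*}

\subsection{Maximum Entropy}

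The upper estimate of $H$ is the usual weak form of Fano's inequality for lists.

\begin{lemma} \label{lemma:max}
$H\le 1+\log M+\pi\log(\frac NM-1)$.
\end{lemma}

\subsection{Minimum Entropy}

Suppose that $\pi>0$, and let
\begin{equation} \label{eq:tnu}
t=p(M+1)>0,\qquad \nu=M+\frac{\pi}{t}.
\end{equation}
Clipping $P$ at the level $t$ leaves the vector
\begin{equation} \label{eq:clip}
[\underbrace{t,\ldots,t}_{\sum=Mt},\underbrace{p(M+1),\ldots,p(N)}_{\sum=\pi}],
\end{equation}
whose total mass is $\nu t$. No entry holds more than a fraction $1/\nu$ of this mass. The next lemma says that each unit of the mass contributes at least $\log\nu$ to the entropy.

\begin{lemma} \label{lemma:min}
If $\pi>0$, then $H\ge\nu t\log\nu$.
\end{lemma}

Rounding $\pi/t$ to an integer $j$ now gives the main theorem.

\begin{theorem} \label{theorem:main}
For $1\le M<N$ and every distribution satisfying \eqref{eq:order},
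\begin{equation} \label{eq:main}
\pi_{min}(H)\le\pi\le H\max_{j\in J}c_j .
\end{equation}
\end{theorem}

Adding entries to a maximum cannot decrease it. So Theorem \ref{theorem:main} contains both \eqref{eq:old} and \eqref{eq:oldrefined}, and shows that their last entries are unnecessary.

This also closes a gap in the original derivation. The last entries come from the case in which the entropy estimate of \cite{lgl} reads $H\ge\frac{(N-y)(1-\pi)}{M}\log M$. On rearrangement, this inequality bounds $\pi$ from below rather than from above. No such case arises in our proof.

\section{Performance Analysis} \label{sec:performance}

The results in this section complement Theorem \ref{theorem:main} and are not used in its proof.

\subsection{Evaluating One Object}

\subsubsection{Error Probability}
One may ask for the best bound $\pi\le cH$ in which $c$ depends only on $M$ and $N$. As in the case $M=1$ \cite{kov}, \cite{td}, \cite{fm}, the answer is determined by uniform distributions. It follows from the standard decomposition of a decreasing distribution into uniform ones.

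\begin{theorem} \label{theorem:best}
For $1\le M<N$, the least $c$ such that $\pi\le cH$ for all distributions satisfying \eqref{eq:order} is
\begin{equation*}
c^*=\max_{1\le j\le N-M}\frac{j}{(M+j)\log(M+j)} .
\end{equation*}
Moreover, $c^*<\max_{1\le j\le N-M}c_j$.
\end{theorem}

This gives a second short proof of \eqref{eq:old}. Unlike the first, it does not confine the index to $J$, as \eqref{eq:oldrefined} requires.

\subsubsection{Merit Probability}
Subtracting \eqref{eq:main} from 1 gives the bounds of \cite[Theorem 4]{lgl}.

\begin{corollary} \label{corollary:merit}
We have $\psi\ge 1-H\max_{j\in J}c_j$. If $M<N/2$, then also
\begin{equation*}
\psi\le\frac{\log(N-M)-H+1}{\log(\frac NM-1)} .
\end{equation*}
\end{corollary}

The condition $M<N/2$ is not repeated in \cite[Theorem 4]{lgl}, but it is needed. For $M>N/2$ and $P=[1,0,\ldots,0]$, the right side is negative.

\subsection{Evaluating Multiple Objects}

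To evaluate $k\le M$ objects together, \cite{lgl} forms a distribution $P'$ on the $k$-element sets or multisets of objects. The pair $(N,M)$ becomes
\begin{equation*}
(N',M')=\Big(\tbinom Nk,\tbinom Mk\Big)\ \text{ or }\ \Big(\tbinom{N+k-1}{k},\tbinom{M+k-1}{k}\Big),
\end{equation*}
respectively. Let $H'$ be the entropy of $P'$, and let the error probability be the mass outside its $M'$ most probable states. Theorem \ref{theorem:main} and Corollary \ref{corollary:merit} hold for every distribution, so they apply with $N'$, $M'$, and $H'$. This gives the bounds of \cite[Theorems 5 and 6]{lgl}, with the condition $M'<N'/2$ for the two Fano-type bounds.

Here the $M'$ most probable states cannot be replaced by the states formed from the $M$ most probable objects. Take $N=4$, $M=3$, and two independent draws from a uniform $P$. Four multisets have probability $1/16$ and six have probability $1/8$, so $N'=10$, $M'=6$, and $H'=13/4$. The multisets formed from three objects leave the error $7/16=0.4375$, while every entry of \eqref{eq:old} and \eqref{eq:oldrefined} is below $0.435$.

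\section{Applications} \label{sec:apps}

Consider the prefetching problem of \cite{pu}, \cite{lgl}. A proxy observes a finite history $Y$ and stores the $M$ pages, out of $N>M$, that are most likely to be the next request $X$. Apply Lemma \ref{lemma:max} and Theorem \ref{theorem:best} to the distribution of $X$ given each value of $Y$. Both inequalities are affine in $(\pi,H)$, so they can be averaged over $Y$. The miss probability is therefore at most $c^*H(X|Y)$ and at least $\pi_{min}(H(X|Y))$. No stationarity of the requests is assumed.

\section{Conclusion} \label{sec:conclusion}

The bounds of Lam, Geng, and Li can be proved without finding any extremal distribution. The lower bound is Fano's inequality for lists. The upper bound follows from the estimate $H\ge\nu t\log\nu$ and one rounding step. The same step yields the refined bound and makes the last entry of each bound unnecessary.

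\appendix[Proofs of Lemmas and Theorems]

In Parts A and B, sums run over the indices $i$ with $p(i)>0$.

\medskip
\noindent\textit{A. Proof of Lemma \ref{lemma:max}}

Let $r(i)=\frac1{2M}$ for $i\le M$ and $r(i)=\frac1{2(N-M)}$ for $i>M$. These $N$ numbers add up to 1. Since $\ln x\le x-1$,
\begin{equation*}
\sum_i p(i)\ln\frac{r(i)}{p(i)}\le\sum_i\big(r(i)-p(i)\big)\le0 .
\end{equation*}
Hence $H\le(1-\pi)\log(2M)+\pi\log(2(N-M))$, which is the claim. \hfill$\square$

\medskip
\noindent\textit{B. Proof of Lemma \ref{lemma:min}}

Let $q(i)=\min\{p(i),t\}$ be the entries of \eqref{eq:clip}, so that $\sum_i q(i)=\nu t$. Then
\begin{align*}
\nu t\ln\nu+\sum_i p(i)\ln p(i)
&\le\sum_i q(i)\ln\big(\nu p(i)\big)\\
&\le\sum_i q(i)\big(\nu p(i)-1\big)\\
&\le\nu t-\nu t=0 .
\end{align*}
The first step uses $q(i)\le p(i)$ and $\ln p(i)\le0$, the second uses $\ln x\le x-1$, and the third uses $q(i)\le t$. Divide by $\ln2$. \hfill$\square$

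\medskip
\noindent\textit{C. Proof of Theorem \ref{theorem:main}}

For $M<N/2$, the lower bound is Lemma \ref{lemma:max} solved for $\pi$. For $M\ge N/2$, it says only that $\pi\ge0$.

For the upper bound we may assume $\pi>0$. Take $t$ and $\nu$ from \eqref{eq:tnu}, and put
\begin{equation*}
s=\pi/t,\qquad j=\min\{\lfloor s\rfloor+1,\ N-M\}.
\end{equation*}
By \eqref{eq:order}, $Mt\le1-\pi$ and $\pi\le(N-M)t$, so $\frac{M\pi}{1-\pi}\le s\le N-M$. The left inequality and \eqref{eq:y} give $j\in J$. The right one gives $j-1\le s\le j$.

The function $x\mapsto\log(M+x)$ is concave and is nonnegative at $0$. Hence $\log\nu=\log(M+s)\ge\frac sj\log(M+j)$. Also $\nu\ge M+j-1$, and
\begin{equation} \label{eq:compare}
M+j\ge\frac{Mj}{N-M}+j=\frac{Nj}{N-M}.
\end{equation}
Since $ts=\pi$, Lemma \ref{lemma:min} now gives
\begin{align*}
H\ge\nu t\log\nu&\ge\frac{\nu\pi}{j}\log(M+j)\\
&\ge\frac{(M+j-1)\pi}{j}\log\frac{Nj}{N-M}=\frac{\pi}{c_j}.
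\end{align*}
Thus $\pi\le c_jH$ with $j\in J$. \hfill$\square$

\medskip
\noindent\textit{D. Proof of Theorem \ref{theorem:best}}

Let $U_n$ be the uniform distribution on $\{1,\ldots,n\}$. Put $p(N+1)=0$ and $w_n=n(p(n)-p(n+1))\ge0$. Telescoping gives $P=\sum_{n=1}^Nw_nU_n$, and so $\sum_nw_n=1$. By the definition of $c^*$ and the concavity of entropy,
\begin{equation*}
\pi=\sum_{n=M+1}^Nw_n\frac{n-M}{n}\le c^*\sum_{n=1}^Nw_n\log n\le c^*H .
\end{equation*}
Equality holds for $P=U_{M+j}$ when $j$ attains the maximum defining $c^*$. Finally, \eqref{eq:compare} holds for all $1\le j\le N-M$ and gives $\frac{j}{(M+j)\log(M+j)}<c_j$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{kov}
V.~A. Kovalevsky, ``The problem of character recognition from the point of view of mathematical statistics,'' in \emph{Character Readers and Pattern Recognition}. New York: Spartan, 1968, pp. 3--30.

\bibitem{td}
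D.~L. Tebbe and S.~J. Dwyer III, ``Uncertainty and the probability of error,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, no.~3, pp. 516--518, 1968.

\bibitem{fm}
M.~Feder and N.~Merhav, ``Relations between entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~1, pp. 259--266, 1994.

\bibitem{hr}
M.~E. Hellman and J.~Raviv, ``Probability of error, equivocation, and the Chernoff bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~16, no.~4, pp. 368--372, 1970.

\bibitem{agk}
R.~Ahlswede, P.~G\'acs, and J.~K\"orner, ``Bounds on conditional probabilities with applications in multi-user communication,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~34, pp. 157--177, 1976.

\bibitem{rs}
M.~Raginsky and I.~Sason, \emph{Concentration of Measure Inequalities in Information Theory, Communications and Coding}, 2nd ed., arXiv:1212.4663.

\bibitem{sv}
I.~Sason and S.~Verd\'u, ``Arimoto--R\'enyi conditional entropy and Bayesian $M$-ary hypothesis testing,'' arXiv:1701.01974, 2017.

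\bibitem{sakai}
Y.~Sakai, ``Generalizations of Fano's inequality for conditional information measures via majorization theory,'' arXiv:1801.02876, 2018.

\bibitem{pu}
G.~Pandurangan and E.~Upfal, ``Entropy-based bounds for online algorithms,'' \emph{ACM Trans. Algorithms}, vol.~3, no.~1, 2007.

\bibitem{lgl}
A.~Y.~S. Lam, Y.~Geng, and V.~O.~K. Li, ``Information-theoretic bounds for performance of resource-constrained communication systems,'' arXiv:1404.0142, 2014.

\bibitem{rw}
R.~Renner and S.~Wolf, ``Smooth R\'enyi entropy and applications,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{klnp}
R.~Kumar, R.~Levin, J.~Naor, and D.~Panigrahi, ``Stochastic caching via subset entropy,'' arXiv:2607.03947, 2026.

\end{thebibliography}

\end{document}
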